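# A Short Proof of the Approximation Ratio of Locally Dominant Submodular $b$-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Ferdous, Pothen, Khan, Panyala and Halappanavar: a maximal $b$-matching built from $\epsilon$-locally dominant edges is $\frac{\epsilon}{2+\epsilon}$-approximate for every normalized monotone submodular objective. The original proof transforms an optimal matching into the computed one by a sequence of exchanges. Our proof gives each vertex a price, the gain collected there per unit of capacity, and sums the prices over the optimal matching. It needs no exchange property, no invariants, and no pairing of the edges of the two matchings.

## 1 Introduction

We present a simpler analysis of locally dominant algorithms for submodular $b$-matching. A $b$-matching is a set of edges that meets each vertex $v$ at most $b(v)$ times. The Greedy algorithm builds one by repeatedly adding a feasible edge of largest marginal gain. A locally dominant algorithm, an idea due to Preis [10], compares an edge only with its neighbors, and is therefore better suited to parallel computers.

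Ferdous et al. [3, Theorem 5.1] proved that local comparisons suffice for submodular objectives. If each chosen edge has at least $\epsilon$ times the gain of each of its available neighbors, then the approximation ratio is $\frac{\epsilon}{2+\epsilon}$.

The difficulty is that one chosen edge $uv$ may saturate both of its endpoints and block as many as $b(u)+b(v)$ optimal edges, although it can pay for only two. In [3] this is handled by maintaining a shrinking subset of the optimal matching throughout the execution. In this paper we let the vertices pay. A rejected edge stays available until its first endpoint is saturated, so it has been compared with *every* edge chosen at that endpoint. The average gain there is therefore enough to pay for it.

Our contributions are as follows.

- We prove the theorem for all graphs, all capacities and all $\epsilon\in(0,1]$, from the observation above and one chain of inequalities. The proof invokes no outside result.
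- We obtain the semi-matching bound of [3], and a bound for hypergraphs, by changing a single count. A five-edge example shows that the ratio in the theorem is exact.

## 2 Background

This section fixes the notation and proves the one standard inequality that we use.

### 2.1 Submodular Functions

**Definition 2.1 (Marginal gain).** Let $f$ be a real-valued function on the subsets of a finite set $E$. The *marginal gain* of $e\in E$ with respect to $A\subseteq E$ is $\rho_e(A)=f(A\cup\{e\})-f(A)$.

**Definition 2.2 (Submodular function).** The function $f$ is *submodular* if $\rho_e(A)\ge\rho_e(B)$ whenever $A\subseteq B\subseteq E$ and $e\notin B$. It is *monotone* if all marginal gains are non-negative, and *normalized* if $f(\emptyset)=0$.

As in [3], the objective $f$ has all three properties throughout. The next inequality goes back to Nemhauser, Wolsey and Fisher [9].

**Proposition 2.1.** *For all $A,B\subseteq E$, we have $f(B)-f(A)\le\sum_{e\in B\setminus A}\rho_e(A)$.*

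*Proof.* Add the elements of $B\setminus A$ to $A$ one at a time. By submodularity, adding $e$ raises the value by at most $\rho_e(A)$. By monotonicity, the final value $f(A\cup B)$ is at least $f(B)$. ∎

### 2.2 Submodular $b$-Matching

Let $G=(V,E)$ be a graph with integer capacities $b(v)$, and let $\delta(v)$ be the set of edges at $v$. A set $A\subseteq E$ is a *$b$-matching* if $|A\cap\delta(v)|\le b(v)$ for all $v\in V$. The problem is to find a $b$-matching that maximizes $f$.

A vertex $v$ is *saturated* in $A$ if $|A\cap\delta(v)|=b(v)$. An edge outside $A$ is *available* if neither of its endpoints is saturated, and $A$ is *maximal* if no edge is available. Edges at a vertex of capacity zero are never available and belong to no $b$-matching. We delete such vertices and assume $b(v)\ge1$.

## 3 Related Work

We now compare our argument with earlier ones and identify the ideas that it borrows. Table 1 summarizes the comparison. Section 4 does not depend on this discussion.

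The ratio $1/3$ for the Greedy algorithm follows from the work of Fisher, Nemhauser and Wolsey [4]; see also Calinescu et al. [2]. These analyses use the fact that a chosen element is compared with all available elements, which local dominance does not provide. For linear objectives and $b\equiv1$, locally dominant algorithms were analyzed by Preis [10], and recently in hypergraphs by Reinstädtler et al. [11].

The only proof of the full theorem that we know is that of Ferdous et al. [3]. It rests on Mestre's result [8] that $b$-matchings form a 2-extendible system. It builds a nested sequence of subsets of the optimal matching under two invariants, with two cases at each step. The edges removed at a step are shown to be available and adjacent to the chosen edge, and are charged to it. Our proof dispenses with this entire construction.

Two short analyses of the global Greedy algorithm are closest to ours. Kale [6, Theorem 4] treats submodular objectives with $b\equiv1$, and charges each optimal edge to the earliest chosen edge that meets it. His bound of two charges per edge depends on unit capacities. Anegg, Angelidakis and Zenklusen [1, Section 3] treat linear objectives with general $b$, in hypergraphs. They observe that, since the edges are sorted, a rejected edge is no heavier than any chosen edge at a vertex that blocks it. They then move charge from rejected edges to vertices, and from vertices to chosen edges.

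Our key step adapts the observation of [1]. The new point is that at the endpoint saturated *first*, it follows from local dominance alone, even though the gains change over time and are not chosen in sorted order. Summing vertex prices over an optimal solution is the standard technique of dual fitting. Levin and Wajc [7] used it, with price increments scaled by $1/b(v)$, for a streaming algorithm for submodular $b$-matching; see also Huang and Sellier [5].

| Proof | Objective | Capacities | Selection rule | Main device |
|---|---|---|---|---|
| Kale [6] | submodular | $b\equiv 1$ | global | optimal edges charged to chosen edges |
| Anegg et al. [1] | linear | any | global | sorting and two-stage charging |
| Ferdous et al. [3] | submodular | any | $\epsilon$-local | sequence of exchanges with invariants |
| This paper | submodular | any | $\epsilon$-local | one average per vertex |

*Table 1: Analyses of greedy algorithms for $b$-matching.*

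## 4 Locally Dominant Algorithms

We recall the definition of local dominance from [3], prove the theorem, and then apply it to the algorithm of that paper.

### 4.1 $\epsilon$-Local Dominance and Approximation Ratio

**Definition 4.1 (Locally dominant matching).** Let $\epsilon\in(0,1]$. Given a $b$-matching $A$, an available edge $e$ is *$\epsilon$-locally dominant* if $\rho_e(A)\ge\epsilon\,\rho_o(A)$ for every available edge $o$ that shares an endpoint with $e$. A $b$-matching is *$\epsilon$-locally dominant* if it is built from the empty set by adding such edges one at a time.

**Theorem 4.1 (Ferdous et al. [3]).** *Let $M$ be a maximal $\epsilon$-locally dominant $b$-matching, and let $M^*$ be any $b$-matching. Then*
$$f(M)\ge\frac{\epsilon}{2+\epsilon}\,f(M^*).$$

Maximality is implicit in the statement in [3] and is used in the proof there. Without it, the empty matching would qualify.

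*Proof.* For $e\in M$, let $g(e)\ge0$ be the marginal gain of $e$ when it was added. These gains sum to $f(M)$. Define the *price* of a vertex $v$ by
$$p(v)=\frac{1}{b(v)}\sum_{e\in M\cap\delta(v)}g(e).$$

Consider an edge $o\notin M$. Since $M$ is maximal, some endpoint of $o$ becomes saturated; let $v$ be the first to do so. Then each of the $b(v)$ edges $e\in M\cap\delta(v)$ was added to a matching $A\subseteq M$ in which $o$ was still available. Local dominance and submodularity give $g(e)\ge\epsilon\,\rho_o(A)\ge\epsilon\,\rho_o(M)$. Averaging over these $b(v)$ edges, we get
$$p(v)\ge\epsilon\,\rho_o(M). \tag{4.1}$$

Hence
$$
\begin{aligned}
\epsilon\,\bigl(f(M^*)-f(M)\bigr)
&\le\sum_{o\in M^*\setminus M}\epsilon\,\rho_o(M)\\
&\le\sum_{uv\in M^*}\bigl(p(u)+p(v)\bigr)\\
&\le\sum_{v\in V}b(v)\,p(v)\\
&=2f(M).
\end{aligned}
$$
The first line is Proposition 2.1, and the second uses (4.1) and $p\ge0$. The third holds because $M^*$ has at most $b(v)$ edges at $v$. The last holds because each $g(e)$ is counted once at each endpoint of $e$. Rearranging proves the theorem. ∎

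The constant $2$ is just the number of constrained endpoints of an edge. In a *semi-matching*, the graph is bipartite and only one side has capacities, so vertices on the other side are never saturated. In a hypergraph, the definitions above apply with the vertices of an edge as its endpoints.

**Corollary 4.1.** *A maximal $\epsilon$-locally dominant semi-matching is $\frac{\epsilon}{1+\epsilon}$-approximate. In a hypergraph whose edges have at most $k$ vertices, a maximal $\epsilon$-locally dominant $b$-matching is $\frac{\epsilon}{k+\epsilon}$-approximate.*

*Proof.* Give prices only to the vertices that have capacities. The proof of (4.1) is unchanged, with ties for the first saturated endpoint broken arbitrarily. In the chain of inequalities, sum over the priced endpoints of each edge. Each $g(e)$ is now counted once for a semi-matching and at most $k$ times for a hypergraph. The chain therefore ends in $f(M)$, or in at most $kf(M)$, respectively. ∎

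The ratio in Theorem 4.1 is attained for every $\epsilon$, as a variant of Kale's example [6] shows. Take $b\equiv1$ and two disjoint paths with consecutive edges $a,e,a'$ and $c,z$. Let
$$f(S)=|S\cap\{a,a'\}|+\epsilon\min\{1,\,|S\cap\{e,c\}|\}.$$
The edge $e$ has gain $\epsilon$ and its neighbors have gain $1$, so it may be added first. Then $c$ and $z$ both have gain $0$, so $z$ may be added. The maximal matching $\{e,z\}$ has value $\epsilon$, while $\{a,a',c\}$ has value $2+\epsilon$.

### 4.2 Local Lazy Greedy Algorithm

The Local Lazy Greedy algorithm of [3] runs in rounds until no edge is available. In a round, each vertex that has an available edge points to one of largest current gain, and all edges pointed to from both ends are added. We break ties by a fixed order on the edges, so each round adds at least the best available edge. Theorem 4.1 adds edges one at a time, and the following assumption from [3] lets us view a round in that way.

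**Assumption 4.1.** The gain $\rho_e(A)$ is determined by the edges of $A$ that share an endpoint with $e$.

**Corollary 4.2.** *Under Assumption 4.1, the Local Lazy Greedy algorithm is $1/3$-approximate.*

*Proof.* The edges added in a round are vertex-disjoint, and each is $1$-locally dominant when the round begins. Insert them in any order. Each keeps its gain and stays available until its turn, while no edge increases its gain or becomes newly available. Thus each is $1$-locally dominant when inserted, and Theorem 4.1 applies. ∎

In [3] the assumption is invoked only for the running time. Theorem 4.1 does not need it, but it cannot simply be dropped from Corollary 4.2. Take $b\equiv1$ and $r$ disjoint paths, each with two edges $a_i,c_i$, and let
$$f(S)=2\min\{1,\,|S\cap\{a_1,\dots,a_r\}|\}+|S\cap\{c_1,\dots,c_r\}|.$$
The first round adds every $a_i$ and gives a maximal matching of value $2$, whereas $\{a_1,c_2,\dots,c_r\}$ has value $r+1$. If the edges of a round are instead inserted one by one, each only if it is still locally dominant, then Theorem 4.1 gives the ratio $1/3$ without the assumption.

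## References

[1] G. Anegg, H. Angelidakis, and R. Zenklusen. Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture. arXiv:2009.00697, 2020.

[2] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

[3] S M Ferdous, A. Pothen, A. Khan, A. Panyala, and M. Halappanavar. A parallel approximation algorithm for maximizing submodular $b$-matching. arXiv:2107.05793, 2021.

[4] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. In *Polyhedral Combinatorics*, pages 73–87. Springer, 1978.

[5] C.-C. Huang and F. Sellier. Semi-streaming algorithms for submodular function maximization under $b$-matching, matroid, and matchoid constraints. arXiv:2107.13071, 2021.

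[6] S. Kale. Maximizing a nonnegative, monotone, submodular function constrained to matchings. arXiv:1212.6846, 2013.

[7] R. Levin and D. Wajc. Streaming submodular matching meets the primal-dual method. arXiv:2008.10062, 2020.

[8] J. Mestre. Greedy in approximation algorithms. In *Proceedings of the 14th European Symposium on Algorithms*, pages 528–539. Springer, 2006.

[9] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

[10] R. Preis. Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs. In *Proceedings of the 16th Annual Symposium on Theoretical Aspects of Computer Science*, pages 259–269, 1999.

[11] H. Reinstädtler, C. Schulz, N. Sitchinava, and F. Walliser. Efficient parallel algorithms for hypergraph matching. arXiv:2602.22976, 2026.
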